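# Normal forms of necessary conditions for control-affine problems with a smooth pathwise constraint: Lie brackets in place of inward pointing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Maximum principle; State constraints; Nonholonomic calculus of variations; Normality; Goh condition; Contact geometry

## Abstract

The usual constraint qualifications for normality require a control that pulls the state away from the boundary of the constraint set. Nonholonomic systems often have boundary points, called characteristic, where no such control exists. We consider smooth control-affine systems with one smooth state constraint, unconstrained controls, a $C^{1,1}$ cost convex in the control, a bounded optimal control and a noncharacteristic initial state. For a free right endpoint, we prove normality when a matrix of Lie brackets has rank at least four at the characteristic points of the trajectory, provided the trajectory does not stay in the characteristic set during an interval. Rank two is not enough.

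We then treat nonconstant minimizers of driftless, strongly bracket generating systems, with right endpoint free or fixed off the boundary. With more than two controls, a nonvanishing gradient of the constraint already implies normality. With two controls and initial state off the boundary, normality can fail only along a retrograde connection, in the sense of contact topology. Every such connection with nondegenerate ends makes it fail for some time-dependent cost. We also exhibit a shortest path in the Heisenberg group, around a polynomial obstacle, that is not normal.

## 1. Introduction

Necessary conditions of optimality (NCO) are in normal form when the multiplier $\lambda$ of the cost can be taken equal to one. Only then is the cost sure to play a part in selecting candidates. Normality is also the starting point of results on the regularity of optimal controls [21,22].

For problems with a pathwise constraint $h(x(t))\le0$, normality is usually derived from an inward pointing condition [1–6], or from an inward pointing solution of the linearized system [7]. In the calculus of variations every velocity is available, and these constraint qualifications (CQ) become very simple. Ferreira and Vinter [2] showed that $h_x\ne0$ suffices. Fontes and Lopes [1] extended this to nonsmooth data, by subtracting a subgradient of $h$ from the optimal velocity. Khalil and Lopes [8] weakened their CQ further.

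This step is not available when the velocity must lie in the span of $m<n$ vector fields. At a *characteristic point* all these fields are tangent to the boundary. Such points cannot be removed by perturbing the data. For a contact system, the Poincaré–Hopf theorem puts one on every obstacle bounded by a smooth sphere. Colombo, Khalil and Rampazzo [9] use inward pointing Lie brackets to construct neighboring feasible trajectories, but estimates obtained in this way are of square-root type, and the standard route to normality needs linear ones. We therefore ask whether $h_x\neq0$ still implies normality for nonholonomic problems.

We work with smooth dynamics, one smooth constraint, unconstrained controls, a $C^{1,1}$ cost convex in the control, and a bounded optimal control. The initial state is noncharacteristic, and the right endpoint is free or fixed off the boundary. The results are the following.

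- For a free right endpoint, normality holds if the matrix $(h_x\cdot[f_i,f_j])$ has rank at least four at the characteristic points of the trajectory, and the trajectory does not stay in the characteristic set during an interval (Theorem 4.2).
- For driftless, strongly bracket generating systems with more than two controls, $h_x\ne0$ implies that every nonconstant minimizer is normal (Theorem 5.1). This covers all contact systems of dimension at least five.
- The remaining strongly bracket generating systems are the contact systems of dimension three. If the characteristic points are nondegenerate, normality holds for all costs and all initial states off the boundary exactly when the boundary has no *retrograde connection* (Theorem 5.2 and Corollary 5.3). It can fail even for shortest paths in the Heisenberg group (Theorem 5.4).

The first two results rest on a balance of orders. An oscillation of amplitude $\sqrt\varepsilon$, tangent to the boundary, moves the state by $\varepsilon$ along a bracket. With the right choice of sign, it raises a smooth cost by only $O(\varepsilon)$.

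Without state constraints, this mechanism underlies the Goh condition [10] and its use by Agrachev and Sarychev [11] and Agrachev and Lee [12]. We combine it with a second-order multiplier rule of the type in [13], a selection of multipliers in the spirit of Milyutin and Dmitruk (see [14]), and the argument of [1] at the last point of the support of the measure. Second-order conditions for a scalar control and a scalar state constraint are studied in [15]. Our counterexamples are related to the abnormal minimizers of Montgomery [16] and Liu and Sussmann [17], which do not exist in unconstrained contact systems. Retrograde connections come from Giroux's theory of convex surfaces [18]. To our knowledge, neither they nor the rank condition have been linked to normality before.

Sections 2 and 3 fix the notation and the problem. Section 4 states the results for optimal control, and Section 5 those for the nonholonomic calculus of variations. Section 6 compares them with first-order CQs. The proofs occupy Sections 7–9.

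## 2. Preliminaries

For a vector field $X$ and a function $h$, we write $Xh=h_x\cdot X$. The *Lie bracket* is $[X,Y]=Y_xX-X_xY$, so that $[X,Y]h=XYh-YXh$. Given vector fields $f_1,\dots,f_m$ on $\mathbb R^n$, we define the skew-symmetric matrix

$$M(x,q)=\big(q\cdot[f_i,f_j](x)\big)_{i,j=1}^m .$$

Its rank is even. A skew-symmetric form whose restriction to a hyperplane vanishes has rank at most two.

Measures are finite Radon measures on $[0,1]$, and $\operatorname{supp}\mu$ is the support of $\mu$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Context

We study the problem

$$
(\mathrm{OCP})\quad
\begin{cases}
\text{Minimize} & g(x(1))+\displaystyle\int_0^1L(t,x(t),u(t))\,dt\\[1mm]
\text{subject to} & \dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x)\quad\text{a.e.},\\
& x(0)=x_0,\qquad u\in L^\infty([0,1];\mathbb R^m),\\
& x(1)\ \text{free, or}\ x(1)=x_F,\\
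& h(x(t))\le0\quad\text{for all }t\in[0,1].
\end{cases}
$$

An admissible process $(\bar x,\bar u)$ is a *minimizer* if it has least cost among the admissible processes with $\|u-\bar u\|_{L^\infty}$ small. This includes minimizers that are local with respect to $\|x-\bar x\|_{L^\infty}$.

The boundary and its *characteristic set* are

$$\Sigma=\{h=0\},\qquad \mathcal C=\{x\in\Sigma:\ f_1h(x)=\dots=f_mh(x)=0\}.$$

A point of $\mathcal C$ is *nondegenerate* if the matrix $(f_if_jh)_{i,j=1}^m$ is invertible there. We use the following hypotheses.

**H1** The data $f_0,\dots,f_m,h$ are $C^\infty$, and $h_x\neq0$ on $\Sigma$.

**H2** The function $g$ has a locally Lipschitz gradient. The function $L$ is measurable in $t$, continuously differentiable in $(x,u)$ and convex in $u$. On bounded sets, $L$, $L_x$ and $L_u$ are bounded and Lipschitz in $(x,u)$, uniformly in $t$.

**H3** We have $x_0\notin\mathcal C$. If the right endpoint is fixed, then $h(x_F)<0$.

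Along $(\bar x,\bar u)$, let $A(t)=f_x(\bar x(t),\bar u(t))$, and let $\Phi(t,s)$ be the transition matrix of $A$. Let $B(t)$ be the matrix with columns $f_1(\bar x(t)),\dots,f_m(\bar x(t))$, and put

$$b(t)=B(t)^Th_x(\bar x(t)).$$

Functions written without arguments are evaluated along this process. A *contact time* is a time $t$ with $\bar x(t)\in\Sigma$.

As in [20, Chapter 9], a *multiplier* consists of $\lambda\ge0$, an absolutely continuous arc $p$ and a nonnegative measure $\mu$ supported on the contact times, such that

$$-\dot p=A^Tq-\lambda L_x\quad\text{a.e.},\tag{1}$$

$$B^Tq=\lambda L_u\quad\text{a.e.},\tag{2}$$

$$-q(1)=\lambda g_x(\bar x(1))\quad\text{if the right endpoint is free},\tag{3}$$

where

$$q(t)=p(t)+\int_{[0,t)}h_x\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}h_x\,d\mu .$$

By convexity, (2) says that $\bar u(t)$ maximizes $q(t)\cdot f(\bar x(t),\cdot)-\lambda L(t,\bar x(t),\cdot)$. This is our only use of the convexity of $L$.

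The process is *normal* if it has a multiplier with $\lambda=1$. An *abnormal multiplier* is one with $\lambda=0$, $\mu\{0\}=0$ and $\mu\ne0$.

The CQs of [1] ask for a control $\hat u$ with $h_x\cdot(f(\bar x,\hat u)-f(\bar x,\bar u))<-\delta$ near the relevant contact times. At a point of $\mathcal C$ the left side is zero for every $\hat u$. Our subject is trajectories that meet $\mathcal C$.

## 4. Normality in optimal control problems

We begin with an alternative that needs no CQ beyond H3. Let $K(t)=b(t)^\perp$ at contact times, and $K(t)=\mathbb R^m$ at all other times.

**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a minimizer for (OCP), and assume H1–H3. If the right endpoint is fixed, assume also that $\dot y=Ay+Bv$ is controllable on $[0,1]$. Then either $(\bar x,\bar u)$ is normal, or it has an abnormal multiplier such that*

$$a^TM(\bar x(t),q(t))\,\tilde a=0\quad\text{for all }a,\tilde a\in K(t),\tag{4}$$

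*at every $t\in(0,1)$ with $\bar x(t)\notin\mathcal C$. In particular, $\operatorname{rank}M(\bar x(t),q(t))\le2$ at these times.*

This leads to the following condition.

**CQ$_b$** (Bracket constraint qualification)

(a) At every point $x\in\mathcal C$ of the trajectory, $\operatorname{rank}M(x,h_x(x))\ge4$.

(b) The trajectory does not stay in $\mathcal C$ during an interval of positive length, unless $f_0\equiv0$ and $\bar u=0$ a.e. on that interval.

**Theorem 4.2.** *Let $(\bar x,\bar u)$ be a minimizer for (OCP) with free right endpoint. If H1–H3 and CQ$_b$ hold, then $(\bar x,\bar u)$ is normal.*

**Remark 4.3.** Part (b) follows from conditions on the data alone. Along an arc in $\mathcal C$, all the functions $f_ih$, $0\le i\le m$, vanish. Differentiating gives

$$f_0f_ih+\sum_{j=1}^m\bar u_j\,f_jf_ih=0,\qquad 0\le i\le m .$$

Hence (b) holds if $f_0\equiv0$ and the characteristic points are nondegenerate. It also holds if $(f_jf_ih)_{i,j=0}^m$ is invertible at the points of $\mathcal C$ where $f_0h=0$.

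Theorem 5.2(ii) below shows that four cannot be replaced by two in (a). An inward pointing bracket does not, by itself, imply normality.

## 5. Normality in nonholonomic calculus of variations

We now specialize to the strongly bracket generating systems of Strichartz [19].

**H4** We have $f_0\equiv0$ and $1\le m<n$. The fields $f_1,\dots,f_m$ are linearly independent at every point. The matrix $M(x,q)$ is invertible for every $x$ and every $q\ne0$ orthogonal to $f_1(x),\dots,f_m(x)$.

Under H4, $m$ is even. Contact systems are the case $n=m+1$. If $m=2$, then $n=3$, because $q\mapsto q\cdot[f_1,f_2]$ must be injective on the orthogonal complement of $f_1,f_2$.

**Theorem 5.1.** *Assume H1–H4 and $m\geq4$. Then every minimizer with nonconstant trajectory is normal.*

Nothing is assumed here about the size or structure of $\mathcal C$, or about how often the trajectory meets it.

For $m=2$, consider the *characteristic vector field*

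$$Z=(f_1h)f_2-(f_2h)f_1 .$$

It satisfies $Zh=0$, and its zeros on $\Sigma$ are the points of $\mathcal C$. At these points $\operatorname{div}Z=-[f_1,f_2]h\ne0$.

A *retrograde connection* is an orbit of $Z$ in $\Sigma$ that converges in backward time to a zero with negative divergence, and in forward time to a zero with positive divergence. A change of the frame $f_1,f_2$ multiplies $Z$ by a nonvanishing function, so it does not affect this notion.

**Theorem 5.2.** *Assume H1, H4 and $m=2$.*

*(i) Assume also H2, H3 and $h(x_0)<0$. Then every minimizer whose trajectory is nonconstant and contains no retrograde connection is normal.*

*(ii) Suppose that $\Sigma$ has a retrograde connection with nondegenerate ends. Then there are a point $x_0$ with $h(x_0)<0$ and a time-dependent $L$ satisfying H2 such that (OCP), with $g=0$ and free right endpoint, has a nonconstant global minimizer that is not normal.*

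The two parts together identify the weakest possible CQ.

**Corollary 5.3.** *Assume H1, H4 and $m=2$, and let all characteristic points be nondegenerate. Then $\Sigma$ has no retrograde connection if and only if all nonconstant minimizers are normal, for all costs and endpoints satisfying H2, H3 and $h(x_0)<0$.*

A closed surface is *convex* in Giroux's sense if it is transverse to a vector field whose flow preserves the contact distribution. Such surfaces have no retrograde connection, and they are open and dense among closed orientable surfaces in the $C^\infty$ topology [18]. Thus part (i) applies to a generic bounded obstacle.

The failure in part (ii) also occurs for the most classical cost.

**Theorem 5.4.** *For the Heisenberg system*

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_2u_1,$$

*there are a polynomial $h$ with nowhere vanishing gradient and two points of $\{h<0\}$ with the following property. The integral $\frac12\int_0^1|u|^2dt$ has a unique minimizer among the paths joining them in $\{h\le0\}$, and this shortest path is not normal.*

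When normality does hold, it gives regularity across the characteristic set.

**Corollary 5.5.** *Let $L=\frac12|u|^2$. For the minimizers covered by Theorem 5.1 or Theorem 5.2(i), $\bar u$ has a representative of bounded variation that is Hölder continuous with exponent $1/2$.*

## 6. Comparison with first-order constraint qualifications

The results in [1,8] allow nonsmooth data, and those in [1,6] allow active control constraints. Ours allow neither, so they do not contain those results. They address a situation that cannot be handled by excluding abnormal multipliers, as is done in [1], because such multipliers may exist.

To see this, let $\rho(s)=s(1-s)$, and consider the contact system

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2u_1+x_5u_3,\quad\dot x_4=u_3,\quad\dot x_5=u_4,$$

with $h=2\rho'(x_1)x_3+\rho(x_1)x_2$. The trajectory $\bar x(t)=(3t-1,0,0,0,0)$ minimizes $\int|u-\bar u|^2dt$ with free right endpoint. It has the abnormal multiplier

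$$q=\big(0,0,\rho^+(\bar x_1)^2,0,0\big),\qquad d\mu=3\rho^+(\bar x_1)\,dt,$$

where $\rho^+=\max(\rho,0)$. Every solution of the linearized system with $y(0)=0$ therefore satisfies $\int h_x\cdot y\,d\mu=0$, and none points strictly inward throughout $\operatorname{supp}\mu$. Nevertheless, Theorem 5.1 supplies a normal multiplier for *every* cost satisfying H2 that this trajectory minimizes.

The requirement $x_0\notin\mathcal C$ is the counterpart of the CQ imposed at the initial time in [1], and it cannot be dropped. Take $\dot w=u\in\mathbb R^{2k}$ and $\dot z=w\cdot\mathcal Ju$, where $\mathcal J$ is the standard symplectic matrix, and let $h=|w|^2-z$. A logarithmic spiral of finite length with $z=\frac32|w|^2$ joins the origin to a point of $\{h<0\}$. Hence an energy minimizer between these two points exists, and it has constant nonzero speed. If it were normal, $\bar u=B^Tq$ would have a nonzero limit at $t=0$. Then $|w|^2\ge ct^2$ and $z=o(t^2)$ near $t=0$, which violates the constraint.

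## 7. Proof of Theorems 4.1 and 4.2

Throughout this section we suppose that $(\bar x,\bar u)$ is not normal.

**Step 1. Reformulation.** Let $V$ be the closed subspace of $L^\infty([0,1];\mathbb R^m)$ consisting of the functions with an essential limit $v(0)$ at $0$. For small $v\in V$, let $x^v$ be the trajectory of the control $\bar u+v$, and let $J(v)$ be its cost. Put

$$G(v)(t)=\frac{h(x^v(t))-h(\bar x(t))}{t}\quad(t>0),\qquad G(v)(0)=b(0)\cdot v(0).$$

Dividing by $t$ removes the degenerate multiplier concentrated at $t=0$. Put $E(v)=x^v(1)-x_F$ if the right endpoint is fixed. If it is free, let $E$ be the map into $\{0\}$, and read $\xi=0$ below.

The map $v\mapsto x^v$ is smooth into $W^{1,\infty}$. Hence $E$ is smooth, $G$ is smooth into $C[0,1]$, and $J$ has a Lipschitz derivative near $0$. Primes on these maps denote derivatives at $0$. We have $G'v=h_x\cdot y/t$, where $\dot y=Ay+Bv$ and $y(0)=0$. By hypothesis, $E'$ is onto.

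The point $v=0$ locally minimizes $J$ subject to $E(v)=0$ and $G(v)\in\mathcal K$, where

$$\mathcal K=\{\eta\in C[0,1]:\ t\eta(t)+h(\bar x(t))\le0\ \text{for all }t\}.$$

Call $(\lambda,\nu,\xi)$ a *Lagrange triple* if $\lambda\ge0$, the measure $\nu$ satisfies $\int\eta\,d\nu\le0$ for all $\eta\in\mathcal K$, and

$$\lambda J'v+\int G'v\,d\nu+\xi\cdot E'v=0\quad\text{for all }v\in V.\tag{5}$$

**Lemma 7.1.** *For a Lagrange triple, $\nu\ge0$ and $\nu\{0\}=0$. The measure $d\mu=d\nu/t$ has mass at most $C(\lambda+\|\nu\|+|\xi|)$, and it belongs to a multiplier with $-q(1)=\lambda g_x+\xi$.*

*Proof.* The set $\mathcal K$ contains all nonpositive functions, and all small functions supported in a given compact set of noncontact times. Hence $\nu$ is nonnegative and supported on the contact times. This gives the bound on $\mu$ if $h(x_0)<0$.

If $h(x_0)=0$, then $b(0)\ne0$. Take $v=\varepsilon^{-1}b(0)1_{[0,\varepsilon]}$. There is $t_0>0$, independent of $\varepsilon$, such that $G'v\ge c\min(1/\varepsilon,1/t)$ on $[0,t_0]$. Since $\|v\|_{L^1}$ is constant, $J'v$, $E'v$ and the restriction of $G'v$ to $[t_0,1]$ are bounded. Letting $\varepsilon\to0$ in (5) gives $\nu\{0\}=0$ and the bound on $\mu$.

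Define $q$ by (1) and the stated terminal value. Whenever $\dot y=Ay+r$ and $y(0)=0$, integration by parts gives

$$q(1)\cdot y(1)=\int_0^1(\lambda L_x\cdot y+q\cdot r)\,dt+\int h_x\cdot y\,d\mu.\tag{6}$$

With $r=Bv$, this turns (5) into $\int(\lambda L_u-B^Tq)\cdot v\,dt=0$. Thus (2) holds. ∎

Since the process is not normal, every Lagrange triple has $\lambda=0$. Let $\Lambda$ be the set of pairs $(\nu,\xi)$ such that $(0,\nu,\xi)$ is a Lagrange triple and $\nu([0,1])=1$. Because $E'$ is onto, $\Lambda$ is convex and weak* compact. By Lemma 7.1, its elements give abnormal multipliers for which $\|\mu\|$, $\|q\|_{L^\infty}$ and the variation of $q$ are uniformly bounded.

**Step 2. A second-order inequality.** For $(\nu,\xi)\in\Lambda$, set

$$Q_{\nu,\xi}(w)=\int G''(w,w)\,d\nu+\xi\cdot E''(w,w).$$

**Lemma 7.2.** *Let $w\in V$ satisfy $E'w=0$, and let $G'w$ vanish on a neighborhood of the set of contact times. Then $Q_{\nu,\xi}(w)\ge0$ for some $(\nu,\xi)\in\Lambda$. In particular, $\Lambda\ne\emptyset$.*

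*Proof.* Replacing $w$ by $-w$ if necessary, assume $J'w\le0$. Let $k$ be $\|w\|^2$ times a Lipschitz constant of the derivative of $J$. Put

$$V_w=\{v:\ E'v+\tfrac12E''(w,w)=0\}.$$

Let $\mathcal S$ be the set of pairs $(\alpha,\zeta)\in\mathbb R\times C[0,1]$ such that

$$\alpha>J'v+k,\qquad \zeta>G'v+\tfrac12G''(w,w)-r\eta\ \text{ on }[0,1]$$

for some $v\in V_w$, $r>0$ and $\eta\in\mathcal K$. This set is nonempty, open and convex.

Suppose that $(0,0)\in\mathcal S$, with corresponding $v,r,\eta$. Since $E'$ is onto, the implicit function theorem gives $v_s=sw+s^2v+o(s^2)$ with $E(v_s)=0$. For small $s>0$,

$$J(v_s)<J(0),\qquad G(v_s)\le sG'w+s^2r\eta .$$

The convex set $\mathcal K$ contains $0$, $\eta$ and a positive multiple of $G'w$. It therefore contains $sG'w+s^2r\eta$ for small $s$, and hence $G(v_s)$. This contradicts minimality.

Consequently some $(\lambda,\nu)\ne0$ is nonnegative on $\mathcal S$. Then $\lambda\ge0$, $\nu$ is nonpositive on $\mathcal K$, and

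$$\lambda(J'v+k)+\int\big(G'v+\tfrac12G''(w,w)\big)\,d\nu\ge0\quad\text{for }v\in V_w .$$

The linear part of the left side must vanish on $\ker E'$, so (5) holds for some $\xi$. Thus $\lambda=0$. After normalizing $\nu$, the last inequality reads $Q_{\nu,\xi}(w)\ge0$. ∎

Let $y$ and $y_2$ be the first and second derivatives of $s\mapsto x^{sw}$ at $0$. Then

$$\dot y_2=Ay_2+f_{xx}(y,y)+2\sum_iw_i(f_i)_xy .$$

Applying (6) to $y_2$, we obtain

$$Q_{\nu,\xi}(w)=\int h_{xx}(y,y)\,d\mu-\int_0^1q\cdot\Big(f_{xx}(y,y)+2\sum_iw_i(f_i)_xy\Big)dt.\tag{7}$$

**Step 3. Oscillations tangent to the boundary.** A *test triple* $(I,a,\tilde a)$ consists of an interval $I=[t_1,t_2]\subset(0,1)$ and two Lipschitz functions $a,\tilde a:[0,1]\to\mathbb R^m$ vanishing outside $I$, such that one of the following holds throughout $I$:

- type 1: $h(\bar x)<0$;
- type 2: $b\ne0$ and $b\cdot a=b\cdot\tilde a=0$.

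To each test triple we attach the function

$$\Theta(\nu,\xi)=\int_0^1a^TM(\bar x,q)\,\tilde a\,dt .$$

Take $r=\sum_{i,j}a_i\tilde a_j[f_i,f_j]$ in (6). The corresponding $y$ vanishes near $0$, and

$$\Theta(\nu,\xi)=-\xi\cdot y(1)-\int(h_x\cdot y/t)\,d\nu .$$

Thus $\Theta$ is affine and weak* continuous on $\Lambda$.

**Lemma 7.3.** *Let $\Theta_1,\dots,\Theta_N$ be attached to test triples. There are directions $w_\omega$ satisfying the hypotheses of Lemma 7.2 such that*

$$Q_{\nu,\xi}(w_\omega)\to-\sum_{l=1}^N\Theta_l(\nu,\xi)\quad\text{as }\omega\to\infty,$$

*uniformly on $\Lambda$.*

*Proof.* First consider one triple. Put

$$\phi^0=\omega^{-1/2}(a\cos\omega t+\tilde a\sin\omega t).$$

On $I$, solve the linear system

$$\dot z=Az+(AB-\dot B)\phi,\quad z(t_1)=0,\qquad
\phi=\begin{cases}\phi^0&\text{(type 1)},\\ \phi^0-(h_x\cdot z)\,b/|b|^2&\text{(type 2)}.\end{cases}$$

Its coefficients are bounded and independent of $\omega$. By the Riemann–Lebesgue lemma, $z=o(\omega^{-1/2})$ uniformly. It follows that $\dot z=O(\omega^{-1/2})$.

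Set $w=\dot\phi$ and $y=B\phi+z$. Then $\dot y=Ay+Bw$ and $y(t_1)=0$. For type 2, we also have $h_x\cdot y=0$ on $I$. Moreover, in $L^\infty$,

$$w=\dot\phi^0+O(\omega^{-1/2}),\qquad y=B\phi^0+o(\omega^{-1/2}).\tag{8}$$

We next make $y(t_2)$ vanish exactly. Let $W$ be the space of bounded controls on $I$ whose response, starting from $y(t_1)=0$, satisfies $h_x\cdot y=0$ on $I$. For type 1, omit this last condition. The linear map that sends an element of $W$ to its response at $t_2$ has finite-dimensional range. It therefore has a bounded right inverse on that range, independent of $\omega$.

Our $w$ belongs to $W$, and $y(t_2)=o(\omega^{-1/2})$. Subtracting an element of $W$ of norm $o(\omega^{-1/2})$, we obtain $y(t_2)=0$ while keeping (8). Extend $w$ and $y$ by zero outside $I$. Then $w$ satisfies the hypotheses of Lemma 7.2.

By (7) and (8), uniformly on $\Lambda$,

$$Q_{\nu,\xi}(w)=-2\int_0^1\sum_{i,j}\dot\phi^0_i\phi^0_j\;q\cdot(f_i)_xf_j\,dt+o(1).$$

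The product $\dot\phi_i^0\phi_j^0$ is the sum of $\frac12(\tilde a_ia_j-a_i\tilde a_j)$, terms of size $O(1/\omega)$, and fixed Lipschitz functions multiplied by $\cos2\omega t$ or $\sin2\omega t$. The oscillating terms contribute $O(1/\omega)$, since $q$ and its variation are uniformly bounded. The limit is therefore $-\Theta$.

For $N$ triples, use frequency $l\omega$ for the $l$th triple and add the resulting directions. The cross terms oscillate with nonzero frequencies, so they tend to zero for the same reason. ∎

**Step 4. Proof of Theorem 4.1.** A real multiple of a function $\Theta$ is again attached to a test triple. By Lemmas 7.2 and 7.3,

$$\min_\Lambda\sum_{l=1}^Nc_l\Theta_l\le0\quad\text{for all }(c_1,\dots,c_N)\in\mathbb R^N .$$

The compact convex set $(\Theta_1,\dots,\Theta_N)(\Lambda)$ cannot be strictly separated from $0$, so it contains $0$. By compactness of $\Lambda$, a single element of $\Lambda$ annihilates every $\Theta$.

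For this element, replace $a$ by $\chi a$, where $\chi$ is an arbitrary Lipschitz function. We find that $a^TM(\bar x,q)\tilde a=0$ a.e. for every test triple. Since $q$ is left continuous, this holds everywhere on $(0,1)$. If $t\in(0,1)$ and $\bar x(t)\notin\mathcal C$, any two vectors of $K(t)$ are the values at $t$ of some test triple. This proves (4). ∎

**Step 5. Proof of Theorem 4.2.** Take the multiplier given by Theorem 4.1. Following [1], consider $\tau=\max\operatorname{supp}\mu>0$. Since $q(1)=0$,

$$q(t)=-\int_{[t,\tau]}\Phi(s,t)^Th_x(\bar x(s))\,\mu(ds)\qquad(t<\tau).$$

Hence, as $t\uparrow\tau$,

$$\frac{q(t)}{\mu([t,\tau])}\to-h_x(\bar x(\tau)).\tag{9}$$

Because $B^Tq=0$, the point $\bar x(\tau)$ is characteristic.

If $f_0\equiv0$, let $\sigma\le\tau$ be the least time such that $\bar u=0$ a.e. on $[\sigma,\tau]$. Otherwise let $\sigma=\tau$. By H3, $\sigma>0$. On $[\sigma,\tau]$ the trajectory is constant and $A=0$ a.e., so (9) also holds as $t\uparrow\sigma$.

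By CQ$_b$(b), there are times $t_k\uparrow\sigma$ with $\bar x(t_k)\notin\mathcal C$. At these times $M(\bar x,q)$ has rank at most two. By (9), so does $M(\bar x(\tau),h_x(\bar x(\tau)))$. This contradicts CQ$_b$(a). ∎

## 8. Proof of Theorems 5.1 and 5.2(i) and Corollary 5.5

Let $q$ satisfy (1) and (2) with $\lambda=0$. Differentiating $q\cdot f_i=0$ gives the identity of measures

$$M(\bar x,q)\,\bar u\,dt=b\,d\mu\quad\text{on }(0,1).\tag{10}$$

If the linearized system were not controllable, there would be such a $q$ with $\mu=0$ that vanishes nowhere. Then (10) and H4 would give $\bar u=0$. Thus Theorem 4.1 applies to every nonconstant minimizer. In the next two proofs we suppose that the minimizer is not normal, and use the abnormal multiplier from that theorem.

*Proof of Theorem 5.1.* A matrix of order $m\ge4$ and rank at most two is singular. By H4,

$$q(t)=0\quad\text{whenever }t\in(0,1)\text{ and }\bar x(t)\notin\mathcal C.\tag{11}$$

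In particular $q$, and hence $\mu$, vanishes near $0$. Let $\sigma=\min\operatorname{supp}\mu>0$. Let $\tau\ge\sigma$ be the greatest time such that $\bar x$ is constant on $[\sigma,\tau]$. On this interval $\bar u=0$ and $A=0$ a.e.

Suppose that $\tau<1$. For $t$ slightly larger than $\tau$,

$$q(t)=\int_{[\sigma,t)}\Phi(s,t)^Th_x(\bar x(s))\,\mu(ds)\ne0,$$

because the integrand is close to $h_x(\bar x(\sigma))\neq0$. By (11), $b(t)=0$ at these times. Then (10) and H4 give $\bar u=0$ a.e. there, contrary to the choice of $\tau$.

So $\tau=1$ and $\bar x(1)\in\Sigma$. By H3, the right endpoint is free. But $q(1)=\mu([\sigma,1])\,h_x(\bar x(1))\ne0$, which contradicts (3). ∎

*Proof of Theorem 5.2(i).* Put $R=[f_1,f_2]$ and $\varphi=q\cdot R$. Since $f_1,f_2,R$ form a basis, $|q|\le C|\varphi|$. Equations (10) and (1) give

$$\varphi\,\dot{\bar x}\,dt=Z(\bar x)\,d\mu,\qquad d\varphi=k\varphi\,dt+(Rh)\,d\mu,\tag{12}$$

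where $k$ is bounded. By (3) and H3, these identities hold on $(0,1]$. The function $\psi(t)=\varphi(t)\exp(-\int_0^tk)$ has the same sign as $\varphi$. It is nondecreasing on intervals where $Rh>0$, and nonincreasing on intervals where $Rh<0$.

Near a time with $\bar x(t)\notin\mathcal C$, either $\mu=0$ or $Z\ne0$. In both cases (12) gives $d\mu\le C|\varphi|\,dt$ and $|\dot\varphi|\le C|\varphi|$. Hence the sign of $\varphi$, with values in $\{-1,0,1\}$, is locally constant near such a time.

The trajectory moves before its first contact time, so (12) forces $\varphi=0$ near $0$. Also $\varphi(1)=0$. This follows from (3) for a free endpoint, and from the preceding argument for a fixed one. Since $\mu\ne0$, the function $\varphi$ is not identically zero on $(0,1)$.

Suppose that $\varphi$ takes a positive value. By left continuity, there is a maximal open interval $(t_1,t_2)$ on which $\varphi>0$. The sign of $\varphi$ is not locally constant at $t_1$ or $t_2$. Thus $\bar x(t_1)$ and $\bar x(t_2)$ are characteristic, and $Rh\ne0$ at both points. The monotonicity of $\psi$ forces

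$$Rh(\bar x(t_1))>0>Rh(\bar x(t_2)).$$

The times in $[t_1,t_2]$ at which $\bar x\in\mathcal C$ form two disjoint compact sets, according to the sign of $Rh$. Hence there is an interval $(s_1,s_2)$ free of such times, with $s_1$ in the set where $Rh>0$ and $s_2$ in the other set.

On $(s_1,s_2)$, (12) gives $\dot{\bar x}=\beta Z(\bar x)$, with $\beta\ge0$ locally bounded. So $\bar x$ follows an orbit of $Z$ from the zero $\bar x(s_1)$ to the zero $\bar x(s_2)$. Since $Zh=0$, this orbit lies in $\Sigma$. Since $\operatorname{div}Z=-Rh$ at its ends, it is a retrograde connection.

If $\varphi$ takes a negative value, all the signs are reversed, and $\bar x$ traverses a retrograde connection backwards. Both cases contradict the hypothesis. ∎

*Proof of Corollary 5.5.* By normality, $\bar u=B^Tq$ has bounded variation, and $d\bar u=b\,d\mu+O(1)\,dt$ on $(0,1)$. The derivative of $h(\bar x)$ is $b\cdot\bar u$, and

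$$d(b\cdot\bar u)=|b|^2d\mu+O(1)\,dt .$$

At a contact time, the left derivative of $h(\bar x)$ is nonnegative and the right derivative is nonpositive. Therefore

$$\int_{[s,t]}|b|^2d\mu\le C(t-s)$$

for contact times $0<s\le t<1$. Since $\mu$ is supported on the contact times, the same bound holds for all $0<s\le t<1$. The Cauchy–Schwarz inequality now gives $\int_{[s,t]}|b|\,d\mu\le C(t-s)^{1/2}$. ∎

## 9. Proof of Theorems 5.2(ii) and 5.4

Both proofs use the fact that a competitor gains very little by moving backwards.

Let $\bar x$ be a Lipschitz arc in $\mathbb R^3$ with $\dot{\bar x}_1\ge c>0$, whose first coordinate starts below $0$ and ends above $1$. Let $x$ be a Lipschitz arc on the same interval such that

$$\dot x_3=x_2\dot x_1,\qquad \|x-\bar x\|_{L^\infty}+\|\dot x-\dot{\bar x}\|_{L^2}\le Ce,$$

with $e>0$ small. Let $S$ be the set of times at which $x_1$ equals its running maximum. Let $T(s)$ be the first time at which $x_1=s$. Changing variables by means of the running maximum gives, for bounded Borel functions $F$,

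$$\int_SF(x)\,\dot x_1\,dt=\int F(x(T(s)))\,ds,\tag{13}$$

where $s$ ranges over the values of the running maximum.

**Lemma 9.1.** *The length of $x$ over the complement of $S$ is at most $Ce^2$. The function*

$$\zeta(s)=x_3(T(0))+\int_0^sx_2(T(r))\,dr$$

*satisfies $|\zeta(s)-x_3(T(s))|\le Ce^4$ on $[0,1]$.*

*Proof.* Let $I$ be a component of the complement of $S$, and put $e_I=\|\dot x-\dot{\bar x}\|_{L^2(I)}$. Since $\int_I\dot x_1\,dt\le0$, we have $c|I|\le e_I|I|^{1/2}$. So $|I|\le Ce_I^2$, and the length of $x$ over $I$ is at most $Ce_I^2$. Summing proves the first claim.

If $I\subset[T(0),T(1)]$, then $\int_I\dot x_1\,dt=0$. The increment of $x_3$ over $I$ is then

$$\int_I\big(x_2-x_2(\inf I)\big)\dot x_1\,dt=O(e_I^4).$$

Summing these increments and using (13) proves the second claim. ∎

*Proof of Theorem 5.2(ii).*

**Step 1. Coordinates.** At the initial end of the connection, the linearization of $Z|_\Sigma$ is invertible and has negative trace. This point is not a sink, so it is a hyperbolic saddle. In the same way, the other end is a saddle.

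By the stable manifold theorem, the connection extends beyond both ends to a smooth arc $\Gamma\subset\Sigma$. Through each end passes a second smooth arc in $\Sigma$, the other separatrix, which is not tangent to $\Gamma$. All three arcs are tangent to $D=\operatorname{span}(f_1,f_2)$.

Near $\Gamma$, choose a nonvanishing vector field $Y$ in $D$ that is nowhere tangent to $\Gamma$ and is tangent to the other two arcs. Choose independent first integrals $x_1,x_3$ of $Y$ such that $x_3=0$ on $\Gamma$ and the connection corresponds to $0<x_1<1$. Then $D=\ker(dx_3-x_2\,dx_1)$ for a function $x_2$ vanishing on $\Gamma$. By H4, $Yx_2\ne0$, so $(x_1,x_2,x_3)$ are coordinates.

The function $h$ vanishes on the $x_1$-axis and on the two lines $\{x_1\in\{0,1\},\ x_3=0\}$. Hence

$$h=\alpha(x)\,x_3+x_1(1-x_1)\,\beta(x_1,x_2)\,x_2,$$

with $\alpha$ and $\beta$ smooth.

Use the frame $X_1=\partial_1+x_2\partial_3$, $X_2=\partial_2$. On the axis, $X_1h=0$ and $X_2h=x_1(1-x_1)\beta$. So $\beta\ne0$ on the connection. Nondegeneracy gives $\beta\neq0$ at its ends as well. Changing the signs of $x_2$ and $x_3$ if necessary, assume $\beta>0$.

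In this frame, $Z$ runs from $x_1=1$ to $x_1=0$, and its divergence at the ends is $\alpha$. Since the connection is retrograde, $\alpha>0$ at $x_1=0$ and $\alpha<0$ at $x_1=1$. Consequently, points near the connection with $h\le0$ satisfy

$$x_3\le0\ \text{ if }x_1=0,\qquad x_3\ge0\ \text{ if }x_1=1,\qquad x_2\le-k(x)x_3\ \text{ if }0<x_1<1.\tag{14}$$

Here $k=\alpha/(x_1(1-x_1)\beta)$ is bounded below for $x_1\le3/4$, and bounded above for $x_1\ge1/4$.

**Step 2. A quadratic estimate.** Fix a small $\delta>0$. Let $\bar x$ start in $\{h<0\}$, move along an $x_2$-line to $(-\delta,0,0)$, and then follow the axis at constant speed to $(1+\delta,0,0)$. The first part is possible because $\partial_2h\ne0$ at $(-\delta,0,0)$. Let $\bar u$ be the corresponding control, and let $t_*$ be the time at which $\bar x_1=1/2$.

We claim that every admissible process with $e=\|u-\bar u\|_{L^2}$ small satisfies

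$$|h(x(t_*))|\le Ce^2.\tag{15}$$

Apply Lemma 9.1 on the time interval during which $\bar x$ follows the axis. Let $\epsilon=Ce^4$ be the error bound in that lemma.

By (14), $\zeta(0)\le0$, and $\zeta'\le C\zeta$ a.e. on the part of $[0,3/4]$ where $\zeta>\epsilon$. Hence $\zeta\le C\epsilon$ on $[0,3/4]$. Likewise, $\zeta(1)\ge-\epsilon$, and $\zeta'\le C|\zeta|$ a.e. on the part of $[1/4,1]$ where $\zeta<-\epsilon$. Integrating backwards gives $\zeta\ge-C\epsilon$ on $[1/4,1]$. Thus

$$|\zeta|\le Ce^4\quad\text{on }[1/4,3/4].$$

Let $s_*$ be the running maximum of $x_1$ at time $t_*$. It is close to $1/2$. Therefore $x_3(T(s_*))=O(e^4)$, and the mean of $x_2(T(s))$ over $[s_*,s_*+e^2]$ is $O(e^2)$.

The interval $[T(s_*),T(s_*+e^2)]$ contains $t_*$. Its length $\Delta$ satisfies $c\Delta\le e^2+Ce\Delta^{1/2}$, so $\Delta\le Ce^2$. On this interval, $x_2$ and $x_3$ vary by at most $Ce\Delta^{1/2}\le Ce^2$. Hence $|x_2(t_*)|+|x_3(t_*)|\le Ce^2$, which proves (15).

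**Step 3. The cost.** Let $\tilde h$ be a smooth function with compact support that equals $h$ near the trajectory. Put

$$L(t,x,u)=P|u-\bar u(t)|^2+1_{[0,t_*]}(t)\,\tilde h_x(x)\cdot f(x,u).$$

This function satisfies H2, and the cost equals $Pe^2+\tilde h(x(t_*))-\tilde h(x_0)$. By (15) and the boundedness of $\tilde h$, the process $(\bar x,\bar u)$ is a global minimizer when the constant $P$ is large.

For a multiplier with $\lambda=1$, (2) would give $B^Tq=1_{[0,t_*]}b$. Comparing jumps at $t_*$ yields

$$\mu\{t_*\}\,b(t_*)=-b(t_*).$$

This is impossible, because $b(t_*)\ne0$ and $\mu\ge0$. ∎

*Proof of Theorem 5.4.*

**Step 1. The data.** For small $\varepsilon>0$, put

$$\rho(s)=s(1-s),\qquad \eta(s)=\varepsilon\Big(\frac{s^4}{24}-\frac{s^5}{60}\Big),$$

so that $\eta'''=\varepsilon\rho$. Define

$$h(x)=2\rho'(x_1)\big(x_3-\eta(x_1)\big)+\rho(x_1)\big(x_2-\eta'(x_1)\big).$$

Since $\rho$ and $\rho'$ have no common zero, $h_x$ vanishes nowhere.

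Let $\bar\eta$ be the $C^3$ function that equals $\eta$ on $[0,1]$ and satisfies $\bar\eta'''=0$ elsewhere. Consider the path

$$s\mapsto(s,\bar\eta'(s),\bar\eta(s)),\qquad -1\le s\le2 .$$

It lies in $\Sigma$ for $0\le s\le1$. Outside $[0,1]$, the difference $d=\bar\eta-\eta$ satisfies $d'''>0$. So $d'>0$ there, while $d<0$ for $s<0$ and $d>0$ for $s>1$. It follows that $h<0$ on both outer parts of the path.

Parametrize this path as $\bar x$ on $[0,\ell]$, with $|\bar u|=1$. Rescaling time to $[0,1]$ affects neither minimality nor normality. We have $\bar u=N(\bar x_1)$, where

$$N=\frac{(1,\bar\eta'')}{\sqrt{1+(\bar\eta'')^2}},\qquad \kappa:=N_2'=\frac{\varepsilon\rho^+}{(1+(\bar\eta'')^2)^{3/2}} .$$

Both $N$ and $\kappa$ are $C\varepsilon$-Lipschitz, and $\kappa$ vanishes outside $[0,1]$. The constants in Step 2 do not depend on $\varepsilon$.

**Step 2. Minimality.** Let $(x,u)$ be admissible, with the same endpoints and no greater energy. The controls $u$ and $\bar u$ have the same mean, and $\bar u$ stays within $C\varepsilon$ of that mean. Hence $e=\|u-\bar u\|_{L^2}\le C\varepsilon$.

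Put $D(t)=x_3(t)-\bar\eta(x_1(t))$, so that $|D|\le Ce$. Two integrations by parts, using $\dot x_3=x_2\dot x_1$, show that

$$\int_0^\ell N(x_1)\cdot u\,dt-\int_0^\ell D\,\kappa'(x_1)\,\dot x_1\,dt$$

depends only on the endpoints. Its value on $\bar x$ is $\ell$. Since $N$ is a unit vector, we also have $(N(\bar x_1)-N(x_1))\cdot\bar u\ge0$. Therefore

$$
\begin{aligned}
\frac12\int_0^\ell(|u|^2-|\bar u|^2)\,dt
&=\frac{e^2}2+\int_0^\ell\bar u\cdot u\,dt-\ell\\
&\ge\Big(\frac12-C\varepsilon\Big)e^2+\int_0^\ell D\,\kappa'(x_1)\,\dot x_1\,dt .
\end{aligned}\tag{16}
$$

Apply Lemma 9.1, and put $\tilde\zeta=\zeta-\eta$ on $[0,1]$. The state constraint at time $T(s)$ gives $2\rho'\tilde\zeta+\rho\tilde\zeta'\le Ce^4$. Hence $(\rho^2\tilde\zeta)'\le Ce^4$. Since $\rho^2\tilde\zeta$ vanishes at both $0$ and $1$, we get $|\rho^2\tilde\zeta|\le Ce^4$. Thus

$$\int_0^1|D(T(s))|\,ds\le C\int_0^1\min(e,e^4/\rho^2)\,ds\le Ce^{5/2}.$$

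By (13), the set $S$ contributes $O(\varepsilon e^{5/2})$ to the last integral in (16). By Lemma 9.1, its complement contributes $O(\varepsilon e^3)$. For small $\varepsilon$, the right side of (16) is therefore at least $e^2/4$. The left side is nonpositive, so $e=0$.

**Step 3. Absence of a normal multiplier.** Suppose that there is a multiplier with $\lambda=1$. Use $s=\bar x_1$ as the independent variable. Conditions (1) and (2) give

$$q_2=N_2,\qquad dq_2=-q_3\,ds+\rho\,d\mu,\qquad dq_3=2\rho'\,d\mu .$$

In particular, $(\kappa+q_3)\,ds=\rho\,d\mu$.

For $s<0$, both $\mu$ and $\kappa$ vanish, so $q_3=0$. Since $\rho'\ge0$ on $[0,1/2]$, we have $q_3\ge0$ there. On $(0,1)$, however, the same equations give

$$\Big(\frac{q_3}{\rho^2}\Big)'=\frac{2\rho'\kappa}{\rho^3}\sim\frac{2\varepsilon}{s^2}\quad\text{as }s\downarrow0 .$$

Hence $q_3/\rho^2\to-\infty$ as $s\downarrow0$, a contradiction. ∎
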